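# Prediction with Repeated Feature Evolution: Lower Bounds for a Constant Number of Unlabeled Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

When the features of a data stream are replaced, a classifier can be handed to the new features through an overlapping period in which both sets are observed. We ask what $K$ such cycles cost when the overlaps are i.i.d. and unlabeled, the first classifier is exact, and every $d$-dimensional feature space is linearly separable with margin $1/d$ and no noise. Overlaps of length $O(Kd\log d)$ suffice statistically, and a one-pass learner succeeds in time $d^{O(K)}$. We show that the exponent must grow with $K$, assuming that continuous learning with errors is exponentially hard at inverse-polynomial noise. For some $c>0$ and every sufficiently large constant $K$, no learner running in time $d^{cK^{1/11}}$ beats random guessing by a constant on all such streams, even with complete overlaps and $d^{0.9}$ random labeled examples. Without labels, the same bound holds unconditionally for statistical query learners. Under the assumption, polynomial time is therefore attainable for every fixed $K$, but for no $K$ that tends to infinity with $d$, however slowly.

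## I. Introduction

A prediction task often outlives the features on which it was learned. A monitoring network, for instance, may replace all of its sensors several times while the event it detects stays the same. Readings from the new sensors are cheap, but labeling them may not be.

Feature evolvable streaming learning (FESL) [2] addresses this with an *overlapping period*, during which old and new features are recorded together. Prediction with unpredictable feature evolution (PUFE) [1] allows old features to disappear during that period and fills in their values. Both works analyze one cycle and treat further cycles by repetition. Their guarantee, which uses a label in every round, is that an ensemble competes with its best base model. It does not say whether the inherited model is accurate, and [1] observes that recovery errors accumulate. When labels are scarce [3], almost everything depends on that model.

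We therefore ask through how many cycles a model can be carried efficiently. We study the following process.

- The learner starts with a perfect linear classifier for feature space $0$.
- In cycle $k=1,\dots,K$, it observes unlabeled instances described in both space $k-1$ and space $k$. Every space admits a perfect linear classifier with a margin.
- It then classifies a new instance described only in space $K$.

One cycle is easy, since the old classifier supplies correct labels to the Perceptron. The new classifier has a small error, however, and the next cycle can magnify it. We show that this magnification is a computational barrier. For dimension $d$ and margin $1/d$, our contributions are as follows.

1. Assuming exponential hardness of continuous learning with errors (CLWE), we prove that $K$ cycles require time $d^{\Omega(K^{1/11})}$ for every large constant $K$. This holds even with $d^{0.9}$ random labeled examples.
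2. We prove the same bound unconditionally for statistical query learners without labels.
3. For comparison, we give two simple one-pass learners. One runs in time $d^{O(K)}$. The other takes exponential time but needs overlaps of length only $O(Kd\log d)$.

Section II gives the framework. Section III states the results and constructs the hard streams. Section IV discusses related works, and Section V concludes. Proofs are in the Appendix.

## II. Framework

A *$K$-cycle stream* is the distribution of a tuple $(y,z_0,\dots,z_K)$, where $y\in\{\pm1\}$, $z_k\in\mathbb R^d$ and $\|z_k\|\le1$. It has *margin* $\mu$ if there are unit vectors $w_k$ such that
$$y\langle w_k,z_k\rangle\ge\mu\quad\text{almost surely, for every }k.$$

The learner knows $w_0$ and $\mu$. Overlap $k$ supplies independent copies of $(z_{k-1},z_k)$, and different overlaps use independent instances. The learner's *error* is its probability of misclassifying a fresh $z_K$, taken over the training data as well. We set $\operatorname{sign}(0)=1$.

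Our upper bounds read $b$ pairs from each overlap, in order and in one pass. Our lower bounds let the learner sample any overlap at any time and store everything. They therefore also apply when entries are erased at random, as in PUFE. A *labeled example* is a fresh copy of $(y,z_{k-1},z_k)$, for a $k$ chosen by the learner.

A *statistical query* (SQ) learner [5] receives no samples. It submits an index $k$ and a function $\psi$ with values in $[-1,1]$, and receives $\mathbb E\,\psi(z_{k-1},z_k)$ up to an adversarial error called the tolerance. Its computation is unrestricted.

Our lower bound on running time uses the following assumption.

**Assumption 1 (exponential hardness of CLWE).** Let $\bar s$ be a uniformly random unit vector in $\mathbb R^n$. A CLWE sample is
$$\big(x,\ \sqrt n\,\langle\bar s,x\rangle+n^{-6}e \bmod 1\big),\qquad x\sim\mathcal N(0,I_n),\quad e\sim\mathcal N(0,1).$$
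In a *null* sample, the second component is uniform on $[0,1)$ and independent of $x$. There is a $\delta>0$ such that no randomized algorithm running in time $2^{\delta n}$ distinguishes these two sources with success probability $2/3$ for all large $n$.

Bruna, Regev, Song and Tang [4] introduced CLWE. For a parameter range containing ours, they gave a polynomial-time quantum reduction to it from worst-case lattice problems with polynomial approximation factors. Those problems are commonly conjectured to require exponential time. Assumption 1 is stronger than polynomial hardness. As in [4], we describe algorithms on real numbers and suppress rounding.

## III. The Cost of Repeated Evolution

### A. Two One-Pass Learners

The first learner labels each overlap with its previous classifier and runs online gradient descent [19] on the hinge loss. The second keeps a distribution over a net of classifiers and updates it by Jeffrey's rule [20].

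**Theorem 1.** *On every $K$-cycle stream with margin $\mu$ and overlaps of length $b$:*

*(a) a one-pass learner running in time $O(Kbd)$ has error at most $(2+1/\mu)^K/\sqrt b$;*

*(b) a one-pass learner keeping at most $(5/\mu)^d$ weights per model has error at most $Kd\ln(5/\mu)/b$.*

**Remark 1.** Both bounds use standard techniques. For $\mu=1/d$, errors multiply by about $d$ per cycle in (a), whereas they only add in (b). One would like the running time of (a) together with the accuracy of (b).

### B. The Lower Bound

**Theorem 2.** *There are constants $c>0$ and $K_0$ with the following property. Fix $K\ge K_0$ and $\varepsilon>0$. Call a learner successful if, for all large $d$, it has error at most $1/2-\varepsilon$ on every $K$-cycle stream of dimension $d$ and margin $1/d$.*

*(a) Under Assumption 1, no successful learner runs in time $d^{cK^{1/11}}$, even if it may draw $d^{0.9}$ labeled examples. Here $c$ and $K_0$ depend on $\delta$.*

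*(b) Unconditionally, no successful SQ learner makes at most $d^{cK^{1/11}}$ queries of tolerance $d^{-cK^{1/11}}$.*

**Corollary 1.** *For streams of margin $1/d$, error $1/4$ is attainable in polynomial time for each fixed $K$. Under Assumption 1, it is not attainable in time $f(K)\,\mathrm{poly}(d)$ for any function $f$. Nor is it attainable in polynomial time for any $K=K(d)\to\infty$.*

The last statement follows by padding a hard stream with repetitions of its final feature space.

**Remark 2.** Under Assumption 1, no learner running in time $\mathrm{poly}(K,d,b)$ can guarantee error $f(K)\,\mathrm{poly}(d)/b^{\Omega(1)}$ on these streams. In particular, even growth by a constant factor per cycle is out of reach.

### C. One Step of the Construction

We build the stream backward in time. In the last feature space, the label is the sign of a hidden Gaussian coordinate. Each step rotates this coordinate slightly against a public one. After constantly many steps, the public data determine the label except with probability $e^{-n}$. Read forward, the stream turns this negligible uncertainty into complete uncertainty.

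Fix an integer $q\ge100$, and let $n$ be large in terms of $q$. Constants in $O(\cdot)$ are absolute. Put
$$\rho=q^2+1,\qquad \cos\theta=\frac{q^2-1}{\rho},\qquad \sin\theta=\frac{2q}{\rho},$$
$$\beta=n^{-6},\qquad N=n^2,\qquad \omega=\frac{\sqrt n\,N}{\sqrt{N^2+1}},\qquad G=\frac{\sqrt n}{q^4},\qquad R=4\sqrt n .$$
Then $1/q\le\sin\theta\le2/q$ and $\cot\theta\le q/2$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

The secret is $s=\sqrt{1-\beta^2}\,\bar s$. A *carrier* of a number $u$ is a vector $x=us+\xi$, where $\xi\sim\mathcal N(0,I-ss^\top)$ is independent of $u$. If $u$ is standard normal, then $x\sim\mathcal N(0,I_n)$ and
$$u=\langle s,x\rangle+\beta e,\qquad e\sim\mathcal N(0,1)\text{ independent of }x. \tag{1}$$

A *state* $(u,x,T)$ consists of a standard normal $u$, a carrier $x$ of $u$, and a real *offset* $T$ independent of $(u,x)$. Its label is $y=\operatorname{sign}(u+T)$. The construction starts from $T=0$.

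Let $\kappa$ be the increasing map that transports $\mathcal N(0,1)$ to $\mathcal N(0,1)$ conditioned on $(-G,G)$. It is odd and satisfies $|\kappa(g)|\le|g|$. Hence
$$0<\kappa'(g)=(1-2\Phi(-G))\frac{\varphi(g)}{\varphi(\kappa(g))}<1.$$
Call a function $F$ *admissible* if $F\equiv m$ or $F(g)=m+\kappa(g)\cot\theta$ for some real $m$. In both cases
$$0\le F'<\cot\theta,\qquad |F-m|\le G\cot\theta. \tag{2}$$

A *splitting* of $T$ is a joint law of an admissible $F$ and a standard normal $g$ independent of $F$, such that $F(g)$ has the law of $T$.

**Algorithm 1 (one step, given a state and a splitting).**

1. Draw $(F,g)$ from the splitting conditioned on $F(g)=T$, using fresh randomness.
2. Draw a carrier $\tilde x$ of $g$, using fresh randomness.
3. Set $u'=u\cos\theta-g\sin\theta$, $\ g'=u\sin\theta+g\cos\theta$, and $x'=x\cos\theta-\tilde x\sin\theta$.
4. Regard $u+F(g)$ as a function of $(u',g')$. For the realized $g'$, let $-T'$ be its zero in $u'$.
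5. Output $(u',x',T')$.

The function in line 4 has partial derivatives
$$\cos\theta-F'\sin\theta>0,\qquad \sin\theta+F'\cos\theta>0, \tag{3}$$
and it tends to $\pm\infty$ with $u'$. So $T'$ is a well-defined function of $(F,g')$, and $\operatorname{sign}(u'+T')=y$. By rotation invariance, $(u',x')$, $g'$ and $F$ are independent, and $x'$ is a carrier of $u'$. The output is therefore a state with the same label.

The learner sees a step through four *views*. For $r\in\{1,\rho\}$, define
$$\operatorname{seal}_r(u,g)=\Big(r\omega\,(u-g/N),\ \ rnNg/\omega\Big)\bmod1 .$$
The views are, in order,
$$
\begin{aligned}
O&=(x,\ T,\ \rho\omega u\bmod1), & C&=(x,\ F,\ \operatorname{seal}_\rho(u,g)),\\
C'&=(x',\ F,\ \operatorname{seal}_1(u',g')), & O'&=(x',\ T',\ \rho\omega u'\bmod1).
\end{aligned}
$$
The view $O'$ of one step is the view $O$ of the next. Showing $g$ together with both $x$ and $x'$ would reveal $s$ by linear regression. The seal hides $g$ from the learner, while a classifier that knows $s$ can still use it.

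### D. The Whole Stream

A *round* starts with an offset $S$ and has two parts.

First come $J=\lceil\frac12q^2\ln(4q^5)\rceil$ steps in which $F\equiv T$ and $g$ is fresh. Each gives $T'=(T+g'\sin\theta)/\cos\theta$. Put $L=(\cos\theta)^{-J}$. Since $-\ln\cos\theta\ge2/q^2$, we have $L\ge4q^5$. Given $S$, the resulting offset has law $\mathcal N(LS,L^2-1)$. It can thus be written in law as
$$T=m+\zeta\cot\theta,\qquad m\mid S\sim\mathcal N\big(LS,\ L^2-\sin^{-2}\theta\big), \tag{4}$$
where $\zeta$ is standard normal and independent of $m$.

The round ends with one step that uses the following splitting.

- If $|\zeta|<G$, take $F=m+\kappa(\cdot)\cot\theta$ and $g=\kappa^{-1}(\zeta)$.
- Otherwise, take $F\equiv T$ and a fresh standard normal $g$.

In either case $g$ is standard normal given $(m,F)$. This step makes the decision boundary almost parallel to the hidden axis, where most of the mass lies. The truncation by $\kappa$ keeps the boundary simple enough to describe by a polynomial of degree $O(n/q)$.

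We run $9q^8$ rounds, which make $I=O(q^{10}\ln q)$ steps in all. Let $T_I$ be the last offset, and set
$$z_0=(\operatorname{sign}T_I,0,\dots,0).$$
The vectors $z_1,\dots,z_{3I+1}$ are the views in reverse order, each mapped to linear features by Lemma 2 of the Appendix. Finally, we condition on an event of probability at least $1-2e^{-n}$, on which every feature space is exactly separable.

**Remark 3.** The feature dimension and the inverse margin are $\exp(O(n\ln q/q))$, while learning requires time $\exp(\Omega(n))$ under Assumption 1. The ratio of these exponents grows with $q$. The number of cycles depends on $q$ alone.

## IV. Related Works

Table I groups the closest works.

**Table I. Related settings.**

| Setting | Works | Main difference from ours |
|---|---|---|
| Feature evolution | [1]–[3], [18] | Focus on one change of features |
| Gradual domain adaptation | [6]–[8] | Unpaired samples and small shifts |
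| Co-training | [9]–[11] | Two fixed views and extra assumptions |
| Hardness for halfspaces | [13]–[15], [17], [23] | Noisy labels |

The question comes from PUFE [1] and FESL [2], and scarce labels were considered in [3]. Recent work [18] transports a stored classifier across an encoder update using paired embeddings. Theorem 2 does not contradict the guarantees of [1], [2], which use labels throughout. Those methods also fit a linear map between feature spaces, and our model does not promise that one exists.

For gradual domain adaptation, Kumar, Ma and Liang [6] bound the error of self-training by an exponential in the number of domains, and show that this is tight for that algorithm. Wang, Li and Zhao [7] give an additive bound that includes the total length of the shift. Dong et al. [8] note that it is unclear whether an exponential cost is unavoidable without labels. Our model is different, and our lower bound applies to all algorithms within the stated resources.

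Co-training [9] also learns from unlabeled pairs. Efficient algorithms are known under weak dependence of the views [11], and under expansion for classes learnable from positive examples [10]. We assume neither.

Several ingredients of our proof have precedents. Hiding a discrete distribution along one direction of a Gaussian comes from [12], [4]. Decoding most of such a distribution by a polynomial, and then lifting to a halfspace, is used in [14], [15], [23]; polynomial lifting also appears in [13]. Those lower bounds rely on label noise, as does the one for drifting halfspaces in [17]. Our seal resembles the encryption of linear functions of a key [16], and the SQ calculation follows the correlation method of [22]. The inequality behind Theorem 1(b) is a logarithmic-loss analogue of the robustness inequality for least mean squares [21].

To our knowledge, the label-preserving rotation is new, as is its use to amplify uncertainty by an arbitrary power of $d$ in constantly many noise-free cycles.

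## V. Conclusion

A large-margin classifier can be carried through many unlabeled cycles with short overlaps. Under Assumption 1, however, the exponent of the running time must grow with the number of cycles, and the same holds unconditionally for SQ complexity. Efficient guarantees for many cycles therefore need more labels or more structure than linear separability.

We have not determined the exact exponent, which lies between $\Omega(K^{1/11})$ and $O(K)$. Our constants are large, and the lower bound says nothing about small $K$.

## Appendix

### A. Proof of Theorem 1

**(a)** Let $\epsilon_k$ be the expected error after cycle $k$, so that $\epsilon_0=0$. Label overlap $k$ with the previous classifier. Run gradient descent on the hinge loss from $0$, with step size $1/(\mu\sqrt b)$, and output the average iterate.

The regret against $w_k/\mu$ is at most $\sqrt b/\mu$. This comparator has loss $0$ on correctly labeled examples and at most $1+1/\mu$ on the others. By convexity, the output disagrees with the previous classifier with probability at most $(1+1/\mu)\epsilon_{k-1}+1/(\mu\sqrt b)$. Therefore
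$$\epsilon_k\le(2+1/\mu)\,\epsilon_{k-1}+\frac1{\mu\sqrt b},$$
and summing the geometric series proves (a).

**(b)** Let $\mathcal W$ be a $\mu/2$-net of the unit sphere with $|\mathcal W|\le(5/\mu)^d$. For a distribution $\pi$ on $\mathcal W$, let $\pi(a\mid z)$ be the mass of the classifiers that give $z$ the label $a$. Let $f_0(\cdot\mid z)$ be the point mass at $\operatorname{sign}\langle w_0,z\rangle$.

In cycle $k$, start from the uniform distribution $\pi_1$. On receiving the pair $(z,z')$, leave $\pi_t$ unchanged if $\pi_t(\cdot\mid z')$ is a point mass. Otherwise set
$$\pi_{t+1}(w)=\pi_t(w)\,\frac{f_{k-1}(a\mid z)}{\pi_t(a\mid z')},\qquad a=\operatorname{sign}\langle w,z'\rangle.$$
This is again a distribution. At the end of the cycle, put $f_k=\frac1b\sum_{t\le b}\pi_t$.

Some $w^*\in\mathcal W$ classifies space $k$ perfectly. In each round its weight is multiplied by at least $f_{k-1}(y\mid z)/\pi_t(y\mid z')$, where $y$ is the unseen label. By induction these quantities are positive. The weight starts at $1/|\mathcal W|$ and never exceeds $1$, so
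$$\sum_t-\ln\pi_t(y_t\mid z'_t)\le\sum_t-\ln f_{k-1}(y_t\mid z_t)+\ln|\mathcal W|.$$
Taking expectations and using convexity, the logarithmic loss grows by at most $\ln|\mathcal W|/b$ per cycle. Predict a label drawn from $f_K$. Since $1-p\le-\ln p$, the error is at most $K\ln|\mathcal W|/b$. ∎

### B. Proof of Theorem 2

We need four lemmas. The first shows that the last offset almost determines the label.

**Lemma 1.** $\Pr[\operatorname{sign}T_I\ne y]\le e^{-n}$.

*Proof.* Put $\mathcal E(T)=\mathbb E\,\Phi(-|T|)=\Pr[\operatorname{sign}T\ne y]$. Consider the last step of a round that starts from $S$.

The new coordinate $u'$ is independent of $(m,F,g')$, and these variables determine $T'$. Hence $\mathcal E(T')$ is the least error of any predictor of $y$ from $(m,F,g')$. We compare two predictors, conditionally on $m$.

The predictor $\operatorname{sign}m$ has error $\Phi(-|m|\sin\theta)$, because $y=\operatorname{sign}(m+u+\zeta\cot\theta)$.

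The predictor $\operatorname{sign}(g'+m\sin\theta)$ equals $\operatorname{sign}(u+m+g\cot\theta)$. When $|\zeta|<G$, it errs only if $u$ lies in an interval of length $|g-\kappa(g)|\cot\theta$ determined by $(m,g)$. Moreover,
$$\mathbb E|g-\kappa(g)|=\mathbb E|g|-\mathbb E|\kappa(g)|\le\mathbb E\big[|g|\mathbf 1_{|g|\ge G}\big]=2\varphi(G).$$
Its error is thus at most
$$2\Phi(-G)+\frac{2\varphi(G)\cot\theta}{\sqrt{2\pi}}\le\eta:=q\,e^{-G^2/2}.$$

Use the better predictor for each $m$, and bound the smaller error by the geometric mean of the two. Put $\bar L=L\sin\theta\ge4q^4$. By (4), $m\sin\theta$ has law $\mathcal N(\bar LS,\bar L^2-1)$ given $S$. A Gaussian integral gives
$$\mathcal E(T')\le\sqrt\eta\;\mathbb E\,e^{-m^2\sin^2\theta/4}\le\sqrt\eta\;\mathbb E\exp\Big(-\frac{S^2}2\cdot\frac{\bar L^2}{\bar L^2+1}\Big).$$

If $|S|>2\sqrt n$, the last exponential is at most $e^{-n}$. Otherwise, the bound $\Phi(-t)\ge\varphi(t)/(1+t)$ for $t\ge0$ shows that it is at most
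$$e^{n/(8q^8)}e^{-S^2/2}\le8\sqrt n\,e^{n/(8q^8)}\,\Phi(-|S|).$$
Since $\sqrt\eta=\sqrt q\,e^{-n/(4q^8)}$, for large $n$ we obtain
$$\mathcal E(T')\le e^{-n/(9q^8)}\big(\mathcal E(S)+e^{-n}\big).$$
Starting from $\mathcal E(0)=1/2$, the $9q^8$ rounds give $\mathcal E(T_I)\le(1/2+o(1))e^{-n}$. ∎

Call an outcome *good* if $\operatorname{sign}T_I=y$ and, in every step,
$$|u|,\ |g|,\ \|x\|\le R,\qquad |u-\langle s,x\rangle|\le\beta R,$$
together with the same bounds for the primed variables. By Lemma 1, (1) and Gaussian tail bounds, an outcome is good with probability at least $1-2e^{-n}$.

The next lemma turns views into linear features.

**Lemma 2.** *Let $d_0=\lceil\exp(C_1n\ln q/q)\rceil$, for a suitable absolute constant $C_1$. There is a map from views to vectors $z$ in the unit ball of $\mathbb R^{d_0}$, computable without $s$ in time $\mathrm{poly}(d_0)$, with the following property. For each $s$, some unit vector $w$ satisfies $y\langle w,z\rangle\ge1/d_0$ for every view of every good outcome.*

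*Proof.* Consider a view $C$ or $C'$, dropping the primes in the second case. Let $r$ be the index of its seal, and put $h=1/(r\omega)$.

*Candidates.* Call $(\hat u,\hat g)\in[-R,R]^2$ a candidate if it has the observed seal. There are $\mathrm{poly}(n)$ candidates, and $F$ determines the label of each. On a good outcome, the true point is a candidate.

Group the candidates into rows by the value $v=\hat u-\hat g/N$. The possible values of $v$ are spaced $h$ apart, and in row $v$ we have $|\hat u-v|\le R/N\le h/4$. Every row with $|v|\le R-h/4$ is nonempty, and every row with $|v|>R+h/4$ is empty. So the nonempty rows are consecutive.

Within a row, consecutive values of $\hat u$ differ by $\omega/(rnN^2)\ge n^{-5}$. Thus, when all candidates are sorted by $\hat u$, consecutive values differ by at least $n^{-5}$ and at most $3h/2$.

*Roots.* Place a root midway between each two consecutive candidates with different labels. Along a row, $\hat u$ and $\hat g$ increase together. By (2) and (3), the label is nondecreasing in both, so it changes at most once within a row.

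Assign each root to the row of the candidate on its left. Row $v$ receives at most two roots, both within $h$ of $v$. Therefore
$$\text{an interval of length }\ell\text{ contains at most }2\ell/h+6\text{ roots}. \tag{5}$$

There is an interval such that all candidates with $\hat u$ to its left are negative and all those to its right are positive. By (2), its length $W$ can be taken as follows.

- For $C$, we take $W=2G\cot\theta$. Then $W/h\le\rho n/q^3\le2n/q$.
- For $C'$, we take $W=2(G\cot\theta+R\sin\theta)/\cos\theta$. Then $W/h\le21n/q$.

Every root is within $h$ of this interval. By (5), there are at most $D=\lceil50n/q\rceil$ roots.

For a view $O$, the candidates are the points of $[-R,R]$ with the observed value of $\rho\omega u\bmod1$. They are spaced $h=1/(\rho\omega)$ apart, and the same rule produces at most one root.

*Features.* Let the roots be $r_1,\dots,r_{D'}$. Choose $\sigma\in\{\pm1\}$ so that $\sigma\prod_i(\hat u-r_i)$ has the correct sign at every candidate. Define vectors in $\mathbb R^{n+1}$ by
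$$v_i=\frac{(x,-r_i)}{\sqrt2R}\quad(i\le D'),\qquad v_i=(0,1)\quad(D'<i\le D).$$
Put
$$z=\sigma\operatorname{Sym}(v_1\otimes\dots\otimes v_D),\qquad w=\big((s,1)/\sqrt2\big)^{\otimes D},$$
where $\operatorname{Sym}$ is the orthogonal projection onto symmetric tensors. If $\|x\|>R$, put $z=0$ instead.

Both vectors have norm at most $1$. They lie in a space of dimension $\binom{n+D}D=\exp(O(n\ln q/q))$. Computing $z$ amounts to multiplying $D$ linear forms.

*Margin.* On a good outcome, $t=\langle s,x\rangle$ is within $\beta R\le n^{-5}/4$ of the true $u$. It is therefore on the same side of every root as $u$, at distance at least $n^{-5}/4$. Hence
$$y\langle w,z\rangle=2^{-(D-D')/2}\prod_{i\le D'}\frac{|t-r_i|}{2R}.$$

Order the roots by distance from $t$. Each of the first eleven factors is at least $n^{-6}$. For $i\ge12$, (5) gives $|t-r_i|\ge ih/8$, so the $i$th factor is at least $i/(64\rho n)$. A padding factor $1/\sqrt2$ exceeds both bounds. Since $D!\ge(D/e)^D$,
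$$y\langle w,z\rangle\ge n^{-66}\frac{D!}{(64\rho n)^D}\ge\exp\big(-O(n\ln q/q)\big).$$
Normalizing $w$ and padding with zero coordinates completes the proof. ∎

Let $\mathcal Q_s$ be the law of $(y,z_0,\dots,z_{3I+1})$. Let $\mathcal D_s$ be this law conditioned on a good outcome. By Lemma 2, $\mathcal D_s$ is a stream of dimension $d_0$ and margin $1/d_0$, with $w_0=(1,0,\dots,0)$. Also,
$$\operatorname{TV}(\mathcal D_s,\mathcal Q_s)\le2e^{-n}. \tag{6}$$

A *$\nu$-sample* is a pair $(x,\nu u\bmod1)$, where $x$ is a carrier of a standard normal $u$.

**Lemma 3.** *Each overlap of $\mathcal Q_s$ can be sampled from at most two independent $\nu$-samples, with $\nu\in\{\omega,\sqrt n\}$, in time $\mathrm{poly}(d_0)$ and without knowing $s$. Such $\nu$-samples can be produced efficiently from CLWE samples, by a procedure that maps null samples to null samples.*

*Proof.* The laws of the offsets and of the functions $F$ do not depend on $s$. They can be sampled by running the scalar recursion of Section III-D, with an independent standard normal $g'$ in each step.

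The pair $(O,C)$ is a function of the $\omega$-sample $(x,\omega u\bmod1)$ and the independent pair $(F,g)$, because $\rho$ is an integer. Likewise, $(C',O')$ is a function of $(x',\omega u'\bmod1)$ and the independent pair $(F,g')$. The overlap $(z_0,z_1)$ is a function of the last view $O'$.

It remains to sample $(C,C')$. Put
$$(a_1,a_2)=\frac{\omega}{\sqrt n}\,(u-g/N,\ g+u/N),$$
and define $(a_1',a_2')$ from $(u',g')$ in the same way. This map is a rotation, and
$$\operatorname{seal}_r(u,g)=r\sqrt n\,(a_1,\ Na_2-a_1)\bmod1. \tag{7}$$

Apply the rotation $(u,g)\mapsto(a_1',a_2')$ to the pair $(x,\tilde x)$. This gives independent carriers of $a_1'$ and $a_2'$. Together with the residues $\sqrt n\,a_1'\bmod1$ and $\sqrt n\,a_2'\bmod1$, they form two independent $\sqrt n$-samples, which are independent of $F$.

Both $x$ and $x'$ are fixed linear combinations of these carriers. By (7), the residues determine $\operatorname{seal}_1(u',g')$. Rotations of the plane commute, so
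$$\rho a_1=(q^2-1)a_1'+2q\,a_2',\qquad \rho a_2=-2q\,a_1'+(q^2-1)a_2'.$$
The coefficients are integers. Hence the residues also determine $\operatorname{seal}_\rho(u,g)$.

To produce a $\nu$-sample, put $\lambda=\nu\sqrt{(1-\beta^2)/n}\in[1-n^{-3},1]$. Keep a CLWE sample $(x,\phi)$ with probability $\exp(-(\lambda^{-2}-1)\|x\|^2/2)$. The overall acceptance probability is $\lambda^n\ge1/2$. For a kept sample, $x/\lambda$ is standard normal and
$$\phi=\nu\langle s,x/\lambda\rangle+\beta e\bmod1.$$
Output $x/\lambda$, together with $\phi$ plus independent $\mathcal N(0,(\nu^2-1)\beta^2)$ noise, modulo $1$. By (1), this is a $\nu$-sample. A null input gives a null output. ∎

The final feature vector is a function of $V=(x,\rho\omega u\bmod1)$, taken from the state with $T=0$. Its label is $\operatorname{sign}u$.

**Lemma 4.** *If $A$ takes values in $[-1,1]$ and does not depend on $s$, then $\mathbb E_s\mathbb E_{\mathcal Q_s}[yA(V)]\le1/(\rho\omega)=o(1)$.*

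*Proof.* Put $h=1/(\rho\omega)$. The vector $x$ is independent of $s$. Given $x$, and averaging over $s$, the variable $u=\langle s,x\rangle+\beta e$ has a symmetric log-concave density $f_x$.

A coordinate of a random unit vector has density at most $\sqrt{n/2\pi}$. Hence $f_x(0)\le\sqrt{n/2\pi}\,/(\|s\|\|x\|)$. Since $\mathbb E\|x\|^{-2}=1/(n-2)$, we get $\mathbb Ef_x(0)\le1$.

Given $x$, the correlation is at most
$$\int_0^h\Big|\sum_{j\ge0}f_x(t+jh)-\sum_{j\ge0}f_x(h-t+jh)\Big|\,dt.$$
The two sequences of arguments interlace, and $f_x$ is nonincreasing on $[0,\infty)$. So the integrand is at most $f_x(0)$. ∎

We can now prove the theorem. Given a large $K$, choose the largest $q$ for which $3I+1\le K$. Since $I=O(q^{10}\ln q)$, we have
$$q/\ln q\ge K^{1/11}. \tag{8}$$
Repeat the final feature space to obtain exactly $K$ cycles.

**Proof of Theorem 2(a).**

*Without labels.* Suppose that a learner runs in time $t\le e^{n/2}$ and has error at most $1/2-\varepsilon$ on $\mathcal D_s$, on average over $s$. We use it to solve CLWE.

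Run the learner on overlaps generated by Lemma 3. Let $A_s(V)$ be its expected prediction at $V$ when the source is CLWE with secret $s$. Let $A_0(V)$ be its expected prediction when the source is null. By (6),
$$\mathbb E_s\mathbb E_{\mathcal Q_s}[yA_s(V)]\ge2\varepsilon-o(1).$$
Lemma 4 applies to $A_0$. Therefore $\mathbb E_{s,V}|A_s(V)-A_0(V)|\ge\varepsilon$ for large $n$.

The distinguisher repeats the following trial.

1. Choose a uniformly random orthogonal matrix and apply it to all source vectors in this trial. This makes the secret uniform and independent across trials.
2. Generate $V$ from the source.
3. Average the predictions at $V$ of $\lceil200/\varepsilon^2\rceil$ independent runs of the learner on the source.
4. Compute the same average using self-generated null samples, and record the absolute difference.

For a CLWE source, the recorded value has mean at least $\varepsilon$, by Jensen's inequality. For a null source, the two averages have the same conditional mean, so the recorded value has mean at most $\varepsilon/10$. Thus $O(\varepsilon^{-2})$ trials distinguish the sources with probability $0.9$. The expected time is $t\,\mathrm{poly}(d_0)$, and a cutoff at a constant multiple of it leaves success probability at least $2/3$.

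*With labels.* Put $M=d_0^{19}$ and $d=Md_0$. Take $M$ streams $\mathcal D_{s_i}$ with independent secrets. An instance chooses $i$ uniformly and places the features of the $i$th stream in the $i$th block of coordinates. The resulting stream has dimension $d$ and margin at least $1/(d_0\sqrt M)\ge1/d$.

Suppose that a successful learner runs in time $t$ and draws at most $d^{0.9}=M/d_0$ labeled examples. To learn a single $\mathcal D_s$ without labels, place it in a uniformly random block. Simulate the other blocks from $\mathcal Q_{s_i}$ with secrets of our own. Their labeled pairs are easy to generate, by drawing $F$, $u$, $g$ and the carriers directly. If a labeled example falls in the chosen block, give up. This happens with probability at most $1/d_0$.

The chosen block is independent of the list of secrets, so its test instance is distributed as a test instance of the combined stream. By (6), the resulting learner has average error at most $1/2-\varepsilon+o(1)$, provided $t\le e^{n/4}$. It uses no labels and runs in time $t\,\mathrm{poly}(d_0)$.

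Now let $t=d^{cK^{1/11}}$. By (8), $t\le\exp(40cC_1n)$ for large $n$. Also $\mathrm{poly}(d_0)=\exp(O(n\ln q/q))$. For small $c$ and large $K_0$, the required bounds on the running times hold, and the first part, applied with $\varepsilon/2$, solves CLWE in time less than $2^{\delta n}$. This contradicts Assumption 1. ∎

**Proof of Theorem 2(b).** By Lemma 3, a query to an overlap of $\mathcal Q_s$ is the expectation of a $[-1,1]$-valued function $\psi$ of two independent $\nu$-samples. This function does not depend on $s$. Call its expectation under two null samples its *null value*.

By (1), the density of one $\nu$-sample $(x,\phi)$ relative to the null law is
$$\sum_{j\in\mathbb Z}e^{-2\pi^2j^2\nu^2\beta^2}\,e^{2\pi \mathrm i j(\phi-\nu\langle s,x\rangle)}.$$
Let $\Lambda_s$ be the corresponding density of two samples. Taking inner products under the null law,
$$\chi(s,s'):=\langle\Lambda_s-1,\Lambda_{s'}-1\rangle=\Big(\sum_{j\in\mathbb Z}e^{-2\pi^2j^2\nu^2(2\beta^2+\|s-s'\|^2)}\Big)^2-1.$$

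We always have $0\le\chi\le n^{12}$, and $\chi\le e^{-n}$ when $\langle\bar s,\bar s'\rangle\le3/4$. For independent secrets, the latter condition fails with probability at most $e^{-9n/32}$, by the spherical cap bound. Hence $\mathbb E\chi\le e^{-n/4}$ for large $n$.

Let $\sigma_s$ be the sign of $\langle\psi,\Lambda_s-1\rangle$. By the Cauchy–Schwarz inequality,
$$\mathbb E_s|\langle\psi,\Lambda_s-1\rangle|\le\big\|\mathbb E_s\,\sigma_s(\Lambda_s-1)\big\|\le(\mathbb E\chi)^{1/2}\le e^{-n/8}.$$

Consider a learner that makes at most $e^{n/20}$ queries of tolerance at least $\tau=e^{-n/20}$. Fix its random choices and answer every query by its null value. Its queries and its final predictor then do not depend on $s$.

By Markov's inequality and a union bound, all answers are within $\tau/2$ of their values under $\mathcal Q_s$, except for a set of secrets of probability at most $2e^{-n/40}$. By (6), outside this set they are valid answers for $\mathcal D_s$. By Lemma 4 and (6), the predictor has average error at least $1/2-o(1)$.

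Averaging over the learner's random choices, there is a stream $\mathcal D_s$ and a valid way of answering for which the error is at least $1/2-o(1)$. Finally, (8) gives $d_0^{cK^{1/11}}\le e^{n/20}$ for a small absolute constant $c$. ∎
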